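# On the Complexity of Context-Bounded Model-Checking with Comparisons between Stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, on context-bounded runs of multi-pushdown systems, a decidable temporal logic can compare the stacks with each other at every step. Each stack is observed through one morphism, called its view. Atomic formulae include synchronous relations between views and linear inequalities between their lengths. The temporal operators are any fixed finite set of MSO-definable modalities containing those of LTL. Model-checking is ExpSpace-complete, whether the number $k$ of contexts is given in unary or in binary.

When $k$ is in unary and the comparisons come from a fixed finite set of synchronous relations, the problem is ExpTime-complete if all of them are recognizable, and ExpSpace-complete otherwise. In particular, the ExpTime bound of Bansal and Demri holds for every MSO-definable temporal logic. Synchronous comparisons make the problem undecidable if one of the compared stacks has two nontrivial views of different lengths, or if context-boundedness is replaced by phase-boundedness or stack ordering.

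## 1 Introduction

*Multi-pushdown systems.* A concurrent recursive program with finite data can be modelled by a finite control and one stack per thread. Two stacks simulate a Turing machine, so verification is usually restricted to bounded runs. The restriction of Qadeer and Rehof [20] allows at most $k$ contexts, each of which uses a single stack.

*Motivations.* Bansal and Demri [4] proved that context-bounded model-checking is ExpTime-complete for a multi-stack version of CaRet [1], with $k$ part of the input and written in unary. Their logic can test each stack for membership in a regular language. They propose to find out how much more expressive the logic can be made at the same cost.

Their tests concern one stack at a time. Properties that relate the threads, such as the following, are out of reach.

- Whenever two threads meet at a barrier, they are in the same calling context.
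- Once logging frames are hidden, the stack of a replica is always a prefix of the stack of its leader.
- The first thread never uses more stack memory than all the others together.

*The difficulty of comparing stacks.* Neither of the two usual methods handles such properties. The algorithms of [4, 20] store sets of configurations as finite unions of products of regular languages, and one equality test destroys this form. The method of [18] applies to properties definable in monadic second-order logic (MSO) on runs of bounded tree-width. Comparisons, however, are undecidable already on runs without returns, whose graphs are paths (Proposition 13).

*Content.* Fix a finite set of MSO-definable modalities containing next and until. An instance equips each stack with one morphism, its *view*, which may rename frames, hide them or give them a size. We prove the following.

- With **synchronous relations** between views and **linear inequalities** between their lengths, context-bounded model-checking is ExpSpace-complete (Theorem 8 and Corollary 11). The upper bound holds with $k$ in binary and with the number of stacks part of the input.
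- For $k$ in unary and a fixed finite set of synchronous relations, there is a **dichotomy** (Theorem 10). The problem is ExpTime-complete if every relation is a Boolean combination of single-stack regular tests, and ExpSpace-complete otherwise.
- The restriction to **one view per stack** is exact, in the sense of Theorem 12. With at least two stacks, synchronous comparisons are decidable precisely when all views of a stack have the same length. Linear comparisons alone are decidable precisely when these lengths are proportional.

The dichotomy answers the question of [4] in two directions. The temporal operators can be replaced by arbitrary MSO-definable ones at no cost. The stack tests cannot be extended by any non-recognizable synchronous relation, unless ExpTime = ExpSpace.

The upper bound uses the fact that only one stack moves during a context. We cut the run into independent single-stack computations and write the views of the resting stacks side by side on one tape. Every comparison then becomes a local test on this tape, and the tape can be guessed one column at a time.

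*Comparison with related works.* Context-bounded MSO model-checking is known to be decidable without comparisons [7, 18]. MSO-definable temporal logics are in ExpTime for each *fixed* bound [6]. When a bound on *phases* is part of the input, there is for every $n$ such a logic whose model-checking problem is $n$-ExpSpace-hard [8]. Theorem 4 shows that this hierarchy does not arise for contexts.

The closest work on comparisons concerns one stack or counter that is tested against fixed data. Van Leeuwen's automata [17] move a pushdown in step with a read-only checking stack, and the tape systems of Section 5.1 are a Büchi variant of this model. Bollig, Quaas and Sangnier [9] encode the parameters of a one-counter automaton as positions in a word. Hilaire [12] studies pushdown automata that compare their stack with word parameters. In our setting the data are produced by the other threads, which are themselves constrained by comparisons.

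We borrow several further ideas. Analysing the threads separately after guessing an interface is due to Lal and Reps [16]. Lemma 2 uses the composition method [22], and regular tests are stored on the stack as in [4, 11]. The recursive evaluation of a computation table in our lower bounds follows Jančar and Sawa [13]. Related pumping arguments for non-recognizable relations appear in [5].

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. Positions in words start at $0$. *Exponential* means bounded by $2^{p(\text{size of the input})}$ for some polynomial $p$.

### 2.1 Multi-Pushdown Systems

We use the model of [4]. A *multi-pushdown system* $P=(G,N,\Gamma,\Delta_1,\dots,\Delta_N)$ has a finite set $G$ of global states, $N$ stacks and a stack alphabet $\Gamma$. A transition in $\Delta_s$ reads the global state and the top letter of stack $s$, and changes the global state. It also performs one action on stack $s$: a *call* pushes a letter, a *return* pops one, and an *internal* action replaces the top letter. The bottom letter $\bot$ is never pushed, popped or changed. Stack contents are written from bottom to top.

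A *run* is an infinite sequence of steps from a configuration in which every stack contains only $\bot$. Position $t$ refers to the $t$-th configuration and to the step leaving it. The stack used by that step is *active*. We write $\mu(t,t')$ if step $t$ is a call and step $t'$ is its matching return. Matching pairs of the same stack do not cross.

### 2.2 Standard Restrictions

A *context* is a maximal interval of positions with the same active stack. A run is *$k$-bounded* if it has at most $k$ contexts. It is *$k$-phase-bounded* if it splits into at most $k$ intervals, in each of which all returns use one stack [15]. It is *order-bounded*, for a given order on the stacks, if a return occurs only when all smaller stacks are empty [3].

### 2.3 Relations on Words and Known Results

The *convolution* of a tuple of words writes them on parallel tracks, aligned at their first letters, and pads the shorter ones with $\Box$. A relation is *synchronous* if its convolutions form a regular language. It is *recognizable* if it is a finite union of products of regular languages. Equality, prefix and equal length are synchronous and not recognizable.

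We use four known results. In Büchi pushdown systems, acceptance is placed on transitions.

- **(F1)** A relation that is first-order definable from synchronous relations is synchronous [14].
- **(F2)** An MSO-definable set of finite nested words is accepted by a visibly pushdown automaton. The same holds for infinite nested words with Büchi acceptance. Unmatched calls are allowed [2].
- **(F3)** For a Büchi pushdown system, the summaries defined in Section 5.1, and hence non-emptiness, are computable in polynomial time. LTL model-checking of pushdown systems is ExpTime-hard [10, 21].
- **(F4)** If a system of linear inequalities with integer coefficients has a solution in $\mathbb N$, it has one whose binary size is polynomial in that of the system [19].

## 3 A Specification Language with Comparisons

### 3.1 Definition

A *modality* is an MSO formula $m(x,X_1,\dots,X_r)$ over $<$ and $\mu$. Throughout the paper, $\mathcal M$ is a fixed finite set of modalities containing the next and until operators of LTL. Formulae are given by

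$$\phi ::= \alpha \mid \neg\phi \mid \phi\vee\phi \mid m(\phi_1,\dots,\phi_r) \qquad (m\in\mathcal M),$$

where $\alpha$ is an atom. The formula $m(\phi_1,\dots,\phi_r)$ holds at $t$ if $m(t,X_1,\dots,X_r)$ is true when each $X_i$ is the set of positions satisfying $\phi_i$.

The *basic atoms* are those of [4]. They test the global state, the active stack or the kind of action, or they have the form $\mathrm{in}(s,\mathcal A)$. The last one says that the finite automaton $\mathcal A$ accepts the content of stack $s$. The operators of [4] are modalities that take the atoms for a stack and for the kinds of action as extra arguments. Thus one set $\mathcal M$ covers that logic for all $N$.

*Adding comparisons.* A *view* is a morphism $\tau:\Gamma^*\to\Sigma^*$ with $\tau(\bot)=\varepsilon$. Each stack $s$ has one view $\tau_s$. If its content is $w_s$, we also call $\tau_s(w_s)$ its current view. There are two kinds of *comparison atoms*.

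- A *synchronous atom* $R(s_1,\dots,s_r)$ says that $(\tau_{s_1}(w_{s_1}),\dots,\tau_{s_r}(w_{s_r}))\in R$. The relation $R$ is given by a nondeterministic automaton for its convolutions.
- A *linear atom* says that $\sum_s c_s\,|\tau_s(w_s)|\ge c$. The integers $c_s$ and $c$ are given in binary.

The size $|\phi|$ includes the automata and integers occurring in $\phi$.

### 3.2 Decision Problems

The problem $\mathrm{BMC}^{\mathrm{cmp}}$ is defined as follows.

**input:** a system $P$, an initial state $g_0$, views $\tau_1,\dots,\tau_N$, a formula $\phi$ and a number $k$.

**question:** does some $k$-bounded run from $g_0$ satisfy $\phi$ at position $0$?

For a finite set $\mathcal R$ of synchronous relations, $\mathrm{BMC}(\mathcal R)$ is the restriction in which $k$ is in unary and every comparison atom uses a relation from $\mathcal R$. In particular, $\mathrm{BMC}(\emptyset)$ has basic atoms only.

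## 4 From Model-Checking to Single-Stack Systems

Fix an instance of $\mathrm{BMC}^{\mathrm{cmp}}$. We reduce it to one pushdown system per stack. We never build an automaton for a modality on whole runs, because its size could grow very fast with $k$. We use automata only on pieces of the run, where their size does not depend on $k$.

### 4.1 Blocks

A *skeleton* with $n$ parts consists of:

- a sequence of stacks $s_1,\dots,s_n$ that changes value fewer than $k$ times;
- a partition of $[n]$ into *blocks* of size one or two, such that the parts of a block have the same stack and $\{n\}$ is a block.

A run *fits* the skeleton if its positions are divided into consecutive nonempty intervals $I_1,\dots,I_n$ such that $s_j$ is active throughout $I_j$ and every matching pair lies within one block. Such a run is $k$-bounded.

**Lemma 1.** *Every $k$-bounded run fits a skeleton with at most $2k^2$ parts.*

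*Proof.* Take contexts $i<j$ such that some call of $i$ is matched in $j$. Let $X_{ij}$ be the shortest interval containing all these calls, and $Y_{ij}$ the shortest interval containing their returns.

These matching pairs are nested. Every position of $X_{ij}\cup Y_{ij}$ uses their stack and lies between the outermost and the innermost of them. Since pairs do not cross, every call or return in $X_{ij}\cup Y_{ij}$ is matched inside this set. In particular, the set contains no end of a pair that joins a different pair of contexts. The intervals $X_{ij}$ and $Y_{ij}$ begin and end with ends of their own pairs, so they are pairwise disjoint.

Make each $\{X_{ij},Y_{ij}\}$ a block, and make each maximal remaining interval of a context a block. A pair within one context encloses no end of a pair between two contexts, so it lies within one of our intervals. There are at most $k(k-1)$ intervals of the first kind and $k(k-1)+k$ of the second. The last interval is infinite and of the second kind. ∎

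### 4.2 Types of Blocks

A *label* is a set of subformulae of $\phi$. A labelling of a run is *correct* if it gives each position the set of subformulae true there. For $m\in\mathcal M$, put

$$\Psi_m(X_0,\dots,X_r)\;=\;\forall x\,\bigl(x\in X_0\leftrightarrow m(x,X_1,\dots,X_r)\bigr).$$

By induction on subformulae, a labelling is correct exactly when:

1. it is correct on atoms;
2. it respects the Boolean connectives;
3. for each subformula $\psi=m(\psi_1,\dots,\psi_r)$, the formula $\Psi_m$ holds of the sets labelled by $\psi,\psi_1,\dots,\psi_r$.

For such a subformula $\psi$, a block of a labelled run defines a nested word with one stack. Its positions are those of the block. Its letters give the kind of action, membership in $X_0,\dots,X_r$, and whether the position belongs to the first part.

**Lemma 2.** *For each $m\in\mathcal M$, these nested words fall into finitely many MSO-definable classes, called types, that do not depend on the instance. The truth of $\Psi_m$ on a run is determined by its skeleton and the types of its blocks. It can be computed from them in space polynomial in $n$.*

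*Proof.* Replace first-order variables by singleton sets and put $\Psi_m$ in prenex form, with $q$ set quantifiers. We can take the atomic formulae to be $X\subseteq Y$, "some element of $X$ precedes some element of $Y$", and "some element of $X$ is a call matched with an element of $Y$".

The $0$-type of a block with distinguished sets records which atomic formulae hold in the block, and which sets meet which of its parts. Its $(i+1)$-type is the set of $i$-types of its expansions by one more set. By induction, there are finitely many $i$-types and each is MSO-definable. We take the $q$-types.

The skeleton and the $0$-types determine the atomic formulae on the whole run. An inclusion must hold in every block. A matching pair lies in one block. A pair $x<y$ lies either in one part or in two parts whose order is known.

Choosing a set of positions amounts to choosing a set in each block independently. So we evaluate a quantifier by trying all ways of selecting one member from the current type of each block. The recursion has constant depth $q$, and each level stores at most $n$ types. ∎

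By (F2), each type has a visibly pushdown automaton of constant size, with Büchi acceptance in the case of the infinite block.

### 4.3 The Systems $Q_s$

An *interface* specifies:

- a skeleton with $n\le 2k^2$ parts;
- a type for each block and each modal subformula, such that Lemma 2 evaluates all the formulae $\Psi_m$ to true;
- a global state $g_j$ for the start of each part $j$, with $g_1=g_0$;
- for each $j<n$, the truth values of the atoms $\mathrm{in}(s_j,\cdot)$ at the end of part $j$;
- for each block $B$ with two parts, a state of $\mathcal A_B$ for the end of its first part.

Here $\mathcal A_B$ is the product of the automata for the types assigned to $B$. It has size $2^{O(|\phi|)}$. An interface can be stored and checked in space polynomial in the value $k$ and the size of the input.

Given an interface, the Büchi pushdown system $Q_s$ executes, in order, the parts $j$ with $s_j=s$. Its control stores $j$, a global state, a state of $\mathcal A_B$ for the block $B$ of $j$, and whether the part has made a step.

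Each stack letter carries three annotations: the block that pushed it, the symbol pushed by the automaton of that block, and, for each atom $\mathrm{in}(s,\mathcal A)$, the set of states that $\mathcal A$ reaches on the content below. Internal actions keep these annotations. The moves are as follows.

**Start of part $j$.** The global state is set to $g_j$. The automaton $\mathcal A_B$ starts in an initial state, or in the specified state if $j$ is the second part of $B$.

**Step in part $j$.** The system executes a transition of $\Delta_s$, guesses a label $L$ and advances $\mathcal A_B$. A return may only pop a letter pushed by $B$. The label must respect the Boolean connectives and be correct on basic atoms. For $\mathrm{in}(t,\cdot)$ with $t\ne s$, the value used is the one specified for the last earlier part of $t$, or the value on $\bot$ if there is none. The first label of part $1$ must contain $\phi$. The set of comparison atoms in $L$ is the *guard* of the step.

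**End of part $j<n$.** After at least one step, the part may end if the global state is $g_{j+1}$ and the atoms $\mathrm{in}(s,\cdot)$ have the specified values. Moreover, $\mathcal A_B$ must be in the specified state if $j$ is the first of two parts, and in a final state otherwise.

When no part is left, $Q_s$ enters an accepting loop. In part $n$, it uses the Büchi condition of $\mathcal A_{\{n\}}$. Its size is exponential, even when $k$ is in binary.

A *snapshot* is a tuple $v=(v_1,\dots,v_{n-1})$ of words over $\Sigma$. Let $v[j,t]$ be $v_i$ for the last $i<j$ with $s_i=t$, or $\varepsilon$ if there is none. It is meant to be the view of stack $t$ when part $j$ starts. A run of $Q_s$ *agrees with* $v$ if:

- **(a)** each guard in part $j$ is exactly the set of comparison atoms that hold when $s$ has its current view and every $t\ne s$ has view $v[j,t]$;
- **(b)** at the end of each of its parts $j<n$, the view of $s$ is $v_j$.

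**Lemma 3.** *The instance is positive if and only if, for some interface and some snapshot $v$, every $Q_s$ has an accepting run that agrees with $v$.*

*Proof.* Take a $k$-bounded run satisfying $\phi$, with its correct labelling. Lemma 1 gives a skeleton. Choose the actual types of the blocks and accepting runs of their automata. Read the rest of the interface and the snapshot off the run. The projections of the run on the stacks are then the required runs.

Conversely, concatenate the parts of the given runs in the order $1,\dots,n$. The global states match, and a stack is unchanged between its own parts. We therefore get a labelled run of $P$, and the block annotations make it fit the skeleton.

At any time, the letters annotated by $B$ are exactly the unmatched calls of $B$. Hence $\mathcal A_B$ is simulated faithfully on its block, and the blocks have the specified types. By Lemma 2, all the formulae $\Psi_m$ hold.

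The checks at the ends of parts make the labels correct on basic atoms. By (b), a resting stack $t$ has view $v[j,t]$ during part $j$. By (a), the labels are then correct on comparison atoms. So the labelling is correct, and $\phi$ holds at position $0$. ∎

**Theorem 4.** *For every fixed $\mathcal M$, the problem $\mathrm{BMC}(\emptyset)$, in which $k$ is in unary, is ExpTime-complete.*

*Proof.* Replace the views by morphisms that erase everything, and take the empty snapshot. Agreement is then automatic. There are exponentially many interfaces, and each can be checked in exponential time. For each of them, test the systems $Q_s$ for non-emptiness by (F3). The lower bound is also in (F3). ∎

## 5 Complexity Analysis with Bounded Runs

### 5.1 The Upper Bound with Comparisons

Fix an interface. We must find one snapshot that suits all the systems $Q_s$ at once.

*Tape systems.* A *tape system* is a Büchi pushdown system in which each stack symbol has a *shift*, equal to $0$ or $1$. Its transitions push, pop or leave the stack unchanged. The *level* of a configuration is the sum of the shifts on its stack. The system runs over an infinite word $T=T_0T_1\cdots$, and the letter $T_i$ determines which transitions are available at level $i$.

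The *summary at level $i$* consists of two sets. Both concern runs that start in a state $p$, at level $i$, with a symbol $z$ on top.

- $\mathrm{Pop}_i$ contains $(p,z,p',f)$ if some such run ends by popping that cell and entering $p'$. The bit $f$ tells whether this run uses an accepting transition.
- $\mathrm{Acc}_i$ contains $(p,z)$ if some such run is accepting and never pops that cell.

The summary of an ordinary Büchi pushdown system is defined in the same way, without levels.

**Lemma 5.** *The summary at level $i$ is computable in polynomial time from the transitions available at level $i$ and the summary at level $i+1$. If $T$ is constant from position $H$ on, the summary at level $H$ is computable in polynomial time from the transitions available there.*

*Proof.* Build an ordinary pushdown system from the transitions available at level $i$. Replace each push of a symbol $z$ of shift $1$ that enters a state $p$ by the following moves.

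- For each $(p,z,p',f)\in\mathrm{Pop}_{i+1}$, add a move to $p'$ that leaves the stack unchanged. It is accepting if $f=1$ or the push was accepting.
- If $(p,z)\in\mathrm{Acc}_{i+1}$, add a move to a new accepting loop.

A cell that raises the level is either popped later or never popped, and the two kinds of moves cover these two cases. So the new system has the required summary. If the tape is constant from $H$ on, levels play no role above $H$. Both claims now follow from (F3). ∎

*The tape of a snapshot.* Let $y_i$ be the tuple of the $i$-th letters of $v_1,\dots,v_{n-1}$, with $\Box$ beyond their ends.

For each part $j$, we use a deterministic automaton $\mathcal D_j$ that reads pairs $(x,y_i)$. Here $x\in\Sigma\cup\{\Box\}$ is a letter of the active view. The automaton runs the subset construction of every synchronous atom, using $x$ for stack $s_j$ and the track of $v[j,t]$ for each other stack $t$. A component ignores a column in which all its tracks are $\Box$. For $j<n$, one more bit records whether the active view equals $v_j$.

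These automata share a state set $D$ of size $2^{O(|\phi|)}$. We write $\delta_j$ for the transition function of $\mathcal D_j$.

The letter $T_i$ of the tape $T(v)$ contains $y_i$ and three items for each part $j$.

1. The state $\beta_j(i)$ that $\mathcal D_j$ reaches after $i$ columns when the active view is $v[j,s_j]$.
2. The map $\eta_j(i):D\to D$ induced by all the remaining columns $(\Box,y_i),(\Box,y_{i+1}),\dots$
3. One bit for each linear atom, giving its value when the active view has length $i$ and each other stack $t$ has view $v[j,t]$.

Let $x_i$ be the $i$-th letter of $v[j,s_j]$, or $\Box$ beyond its end. It can be read off $y_i$, and we have

$$\beta_j(i+1)=\delta_j\bigl(\beta_j(i),(x_i,y_i)\bigr),\qquad \eta_j(i)=\eta_j(i+1)\circ\delta_j\bigl(\cdot,(\Box,y_i)\bigr).\tag{1}$$

Each bit changes at most once as $i$ grows, so the tape is eventually constant. Each letter has exponential size.

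**Lemma 6.** *For each stack $s$ there is a tape system $Q'_s$ such that, for every snapshot $v$, the system $Q'_s$ has an accepting run over $T(v)$ if and only if $Q_s$ has an accepting run that agrees with $v$. It has exponentially many states and stack symbols. Its available transitions are computable from a tape letter in exponential time.*

*Proof.* We store a symbol of $Q_s$ with letter $a$ as $|\tau_s(a)|$ filler cells of shift $1$, followed by a *main cell* of shift $0$. When a main cell is on top, the level is the length of the current view.

The main cell holds the symbol of $Q_s$ and the number $j$ of the part that wrote it. It also holds the state of $\mathcal D_j$ after the view up to and including $a$. The bottom cell has number $0$.

Suppose that, during part $j$, a main cell is on top at level $i$. The system can find the state $d$ that $\mathcal D_j$ reaches on the first $i$ columns of the current view, as follows.

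- If the cell has number $j$, it holds $d$.
- Otherwise, the cell and everything below it have been unchanged since the start of part $j$. The current view is then a prefix of $v[j,s]$, provided (b) held for the earlier parts. Hence $d=\beta_j(i)$, which is on the tape.

The state $\eta_j(i)(d)$ gives the values of all synchronous atoms and tells whether the view equals $v_j$. The bits in $T_i$ give the values of the linear atoms. Thus $Q'_s$ can enforce (a) and (b), and these checks are correct by induction on the parts.

A call is simulated by pushing the fillers one at a time, updating $d$ with the columns read on the tape, and then pushing the main cell. A return pops the main cell and its fillers. An internal action on a letter other than $\bot$ does both in turn. Each step is simulated by finitely many transitions, and we mark the last of them accepting when the step is accepting. ∎

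A main cell holds one state of $D$, rather than one state for each part. This is what keeps $Q'_s$ exponential when $k$ is in binary.

*Certificates.* A *column* consists of a possible tape letter and a possible summary for each $Q'_s$. It has exponential size. A *certificate* is a sequence of columns $C_0,\dots,C_H$ with the following properties.

- **(C1)** Consecutive columns satisfy (1) and the recurrence of Lemma 5. On each track, $\Box$ is followed by $\Box$.
- **(C2)** In $C_0$, each $\beta_j$ is the initial state of $\mathcal D_j$, and for each $Q'_s$ an initial state with the bottom symbol belongs to $\mathrm{Acc}$. In $C_H$, all tracks show $\Box$, each $\eta_j$ is the identity, and the summaries are those of the constant tape.
- **(C3)** The bits in each $C_i$ are correct for position $i$ and the lengths of the tracks. The bits in $C_H$ are correct for all $i\ge H$.

The tracks of a certificate spell a snapshot $v$. The conditions force its letters to be those of $T(v)$ and its summaries to be the true ones. Conversely, any suitable snapshot gives a certificate for $H$ large enough. By Lemmas 3 and 6, the instance is positive exactly when some interface has a certificate.

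**Lemma 7.** *If an interface has a certificate, it has one in which $H$ has exponentially many binary digits.*

*Proof.* The *profile* of a column consists of its bits and the set of tracks that show $\Box$. Each of these components changes at most once. So a certificate splits into exponentially many maximal segments of constant profile.

Let $K$ be the number of possible columns, which is doubly exponential. A segment is a path in the graph whose vertices are the columns with its profile and whose edges are given by (C1). We claim that its length belongs to a set $a+b\mathbb N$, with $a\le 2K^2$ and $b\le K$, all of whose members are lengths of paths with the same ends.

If the length is below $K$, take $b=0$. Otherwise the path visits a vertex on a cycle of some length $b\le K$. Cut the path at that vertex, and replace each half by a shortest path with the same ends and the same length modulo $b$. Each half now has length below $Kb$. Let $a$ be the total length. Inserting copies of the cycle proves the claim.

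Replace the $h$-th segment by such a path of length $a_h+b_hz_h$, where $z_h\in\mathbb N$ is an unknown. This preserves (C1) and (C2). The ends of the segments and the lengths of the tracks are affine functions of the unknowns.

A linear atom is monotone in the position $i$. So its bit is correct throughout a segment exactly when it is correct at both ends. Now consider the positions beyond $H$. If the coefficient of the active stack is zero, the value of the atom does not depend on $i$. Otherwise its eventual value is fixed by the sign of that coefficient, and the last column already shows this value. Hence correctness at $H$ suffices.

Condition (C3) is therefore a system of linear inequalities in the $z_h$, of exponential size. The original certificate gives a solution, and (F4) gives one with exponentially many digits. ∎

**Theorem 8.** *For every fixed $\mathcal M$, the problem $\mathrm{BMC}^{\mathrm{cmp}}$, with one view per stack and $k$ in binary, is in ExpSpace.*

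*Proof.* Guess an interface and check it. Guess $H$ and the lengths of the tracks in binary, within the bound of Lemma 7. Then guess the columns one after another, keeping only two of them and the current position. Check (C1)–(C3), and check that each track ends where announced. This takes nondeterministic exponential space, and Savitch's theorem applies. ∎

### 5.2 The Cost of a Single Relation

Every non-recognizable synchronous relation lets the resting stacks mark an arbitrarily large depth on the active stack.

**Lemma 9.** *Let $R\subseteq(\Sigma^*)^r$ be synchronous and not recognizable. Up to a permutation of the coordinates, there are words $x,y,z$ with $y\neq\varepsilon$ and a truth value $\xi$ such that*

$$h(v)=\min\{a\ge0 : \text{the truth value of } R(xy^az,v)\text{ is not }\xi\}\in\mathbb N\cup\{\infty\}$$

*takes arbitrarily large finite values as $v$ ranges over $(\Sigma^*)^{r-1}$.*

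*Proof.* Call two words equivalent for a coordinate if exchanging them in that coordinate never changes membership in $R$. By (F1), the equivalence classes are regular. If every coordinate had finitely many classes, $R$ would be recognizable. So assume the first coordinate has infinitely many.

By (F1), the length-lexicographically least members of these classes form an infinite regular language. Pumping in this language gives pairwise inequivalent words $u_a=x_0y_0^az$, for $a\ge0$, with $y_0\ne\varepsilon$.

Take a complete deterministic automaton for $R$ with $K$ states. We may assume that it rejects badly padded words and ignores trailing columns of $\Box$. Put $p=(K!)^2$. Some tuple $v$ distinguishes $u_K$ from $u_{K+p}$. We regard $v$ as one word of columns, padded as far as necessary.

When $x_0y_0^K$ is read against $v$, the states after $x_0y_0^i$ and $x_0y_0^j$ coincide for some $i<j\le K$. Let $e$ be the factor of $v$ between these two points, and put $f=e^{p/(j-i)}$. Then:

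- reading $y_0^p$ against $f$ is a loop at that state;
- reading padding against $f$ is an idempotent map on states, since $p/(j-i)$ is a multiple of $K!$.

Obtain $v^{(b)}$ by inserting $f^b$ into $v$ at the first of the two points. Let $A(a,b)$ tell whether the automaton accepts $u_{K+ap}$ against $v^{(b)}$.

The loop gives $A(a+1,b+1)=A(a,b)$. Since $A(0,0)\ne A(1,0)$, we get $A(b,b)\ne A(b+1,b)$. One of these two values is true, so $v^{(b)}$ is well padded.

By idempotence, $A(0,b)$ has a constant value $\xi$ for all $b$ from some $b_0$ on. Hence $A(a,b)=\xi$ whenever $a\le b-b_0$. Take $x=x_0y_0^K$ and $y=y_0^p$. Then $b-b_0<h(v^{(b)})\le b+1$. ∎

In the reductions below, a system *queries* an atom $\alpha$ by guessing its value and passing through a state $\mathit{yes}_\alpha$ or $\mathit{no}_\alpha$. The formula contains

$$\mathsf G(\mathit{yes}_\alpha\to\alpha)\wedge\mathsf G(\mathit{no}_\alpha\to\neg\alpha).$$

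The system *accepts* by entering a state $\mathit{done}$ with an internal loop, and the formula also contains $\mathsf F\,\mathit{done}$.

**Theorem 10.** *Fix $\mathcal M$ and a finite set $\mathcal R$ of synchronous relations, and let $k$ be in unary.*

**(I)** *If all relations in $\mathcal R$ are recognizable, $\mathrm{BMC}(\mathcal R)$ is ExpTime-complete.*

**(II)** *Otherwise it is ExpSpace-complete. If $R\in\mathcal R$ is not recognizable and has arity $r$, hardness holds for LTL with $r$ stacks, $r$ contexts and views that only rename letters.*

*Proof.* (I) Each comparison atom is a fixed Boolean combination of conditions $\tau_s(w_s)\in L$ with $L$ regular. Each such condition is a basic atom of polynomial size. Theorem 4 applies.

(II) Membership follows from Theorem 8. For hardness, take a deterministic exponential-space Turing machine and an input. Write its computation as a table $C(t,i)$, where $t\ge0$ and $i$ is taken modulo $2^m$, with $m$ polynomial. The table obeys a local rule

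$$C(t+1,i)=\delta\bigl(C(t,i-1),C(t,i),C(t,i+1)\bigr).$$

We may assume that $C(t,0)=\mathit{acc}$ for all large $t$ if the machine accepts, and for no $t$ otherwise.

Take $x,y,z,\xi$ from Lemma 9. The first $r-1$ contexts push an arbitrary tuple $v$ on stacks $2,\dots,r$. The last context pushes $x$ on stack $1$ and sets an $m$-bit register $i$ to $0$. It then runs $\mathrm{Check}(\mathit{acc})$ and accepts if this call succeeds. The procedure $\mathrm{Check}(c)$ is as follows.

1. Push $z$, query $R(1,\dots,r)$ and pop $z$.
2. If the answer is not $\xi$, succeed if $c=C(0,i)$ and block otherwise.
3. If the answer is $\xi$, guess $c_{-1},c_0,c_1$ with $\delta(c_{-1},c_0,c_1)=c$ and push $y$. For $e=-1,0,1$, run $\mathrm{Check}(c_e)$ with the register at $i+e$. Restore the register, pop $y$ and succeed.

The triple and the current value of $e$ are stored as a decoration on the last letter of $y$. The view forgets decorations. At recursion depth $a$, the query therefore always evaluates $R(xy^az,v)$.

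If $h(v)=\infty$, no call succeeds. If $h(v)$ is finite, downward induction on $a\le h(v)$ shows that a call at depth $a$ can succeed exactly when $c=C(h(v)-a,i)$. By Lemma 9, the system can accept if and only if the machine accepts.

It remains to implement the register, which is only incremented, decremented and tested. At each use, the system performs internal actions through states that spell the instruction and $m$ guessed bits. An LTL formula of polynomial size says that the first value is $0$, that each value follows from the previous one, and that every test $c=C(0,i)$ is correct. The last condition has polynomial size because the initial row is blank outside the input. ∎

**Corollary 11.** *For every fixed $\mathcal M$, the problem $\mathrm{BMC}^{\mathrm{cmp}}$ is ExpSpace-complete, with $k$ in unary or in binary. It is ExpSpace-hard already for LTL with two stacks, two contexts and the single comparison "equal height".*

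### 5.3 Several Views of One Stack

Two views that give each letter images of equal length can be merged into one view over a product alphabet. We now show that views of different lengths cannot be allowed.

Fix an alphabet $\Theta$ of *kinds* of frames and a number $N\ge2$ of stacks. A *weight* is a nonzero function $\Theta\to\mathbb N$, extended additively to words. Fix a nonempty finite set $F_s$ of weights for each stack $s$.

An instance now assigns a kind to each letter other than $\bot$. For each $f\in F_s$, it supplies a view of stack $s$ that maps every letter of kind $\theta$ to a word of length $f(\theta)$. Comparison atoms may refer to any of these views.

**Theorem 12.** *Consider context-bounded model-checking for fixed $\mathcal M$ and $F_1,\dots,F_N$ as above.*

**(I)** *With synchronous atoms, and with or without linear atoms, it is decidable if and only if every $F_s$ is a singleton.*

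**(II)** *With linear atoms only, it is decidable if and only if the weights in each $F_s$ are proportional.*

*Undecidability holds for LTL and two contexts.*

*Proof.* The decidable cases follow from Theorem 8. In (II), we first express all the weights of a stack as rational multiples of one of them and clear denominators. For the undecidable cases, assume that stack $1$ violates the condition.

(I) Let $f\ne g$ belong to $F_1$. Take a word containing every kind, and if its two weights are equal, append a kind on which $f$ and $g$ differ. Up to symmetry, this gives a word $u$ with $0<p<q$, where $p=f(u)$ and $q=g(u)$.

Take a deterministic Turing machine with a one-way infinite tape, started on empty input. Restrict it to $L-1$ cells, freezing it if it tries to leave them. Concatenate its configurations, each preceded by a separator, into a word $z_0z_1\cdots$. There is a rule $\delta$, independent of $L$, such that

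$$z_{j+L}=\delta(z_{j-1},z_j,z_{j+1})\qquad(j\ge1).$$

The machine halts if and only if a halting symbol occurs for some $L$.

The first context fills stack $2$. We choose its letters so that one of its views is a word $W$ that can begin with any finite sequence of machine symbols and fillers $\#$. The second context pushes $u$ repeatedly on stack $1$. After $i$ copies, synchronous queries reveal the factors of $W$ at positions $[pi,p(i+1))$ and $[qi,q(i+1))$. So the system has a slow head and a fast head on $W$.

Ignoring fillers, it checks two stages.

1. The fast head reads the initial word $z_0\cdots z_L$ for some $L\ge2$, while the slow head reads nothing.
2. In each later round, for every symbol $z_{j+1}$ with $j\ge1$ that the slow head reads, the fast head reads $\delta(z_{j-1},z_j,z_{j+1})$. It reads nothing else.

The system accepts when it sees a halting symbol. Both heads scan the same word, so the checks force a prefix of the true computation. Thus acceptance implies halting.

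Conversely, suppose the machine halts. Start the first stage so late that the slow head is still among the initial fillers when that stage ends, and that the two windows are disjoint from then on. Build $W$ round by round. The slow head reads at most $p$ symbols, all in the portion already built, and their images fit into the $q$ positions of the fast head. This gives an accepting run.

(II) Let $f,g\in F_1$ be non-proportional. There are kinds $a,b$ for which the vectors $(f(a),g(a))$ and $(f(b),g(b))$ are independent. For a content $w$ with only these kinds, the counts $|w|_a$ and $|w|_b$ are rational linear combinations of $f(w)$ and $g(w)$.

The first context pushes on stack $2$ an arbitrary number $h$ of copies of a letter of nonzero weight. Linear atoms can now test $|w|_a+|w|_b=2h$ and $|w|_a=h$, where $w$ is the content of stack $1$.

Take the computation table $C(t,i)$, with $i\in\mathbb Z$, of a machine started on an empty two-way tape. We may assume that it halts exactly when $C(t,0)=\mathit{acc}$ for some $t$. The value $C(0,i)$ depends only on whether $i=0$.

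The second context runs $\mathrm{Check}(\mathit{acc})$ without a register. A recursive call with offset $-1$, $0$ or $1$ pushes frames of kinds $bb$, $ab$ or $aa$ respectively, and pops them on return. At depth $d$ and position $i$, we have $|w|_a+|w|_b=2d$ and $|w|_a=d+i$. So the first test detects depth $h$, and at that depth the second detects $i=0$. As in Theorem 10, the procedure can succeed exactly when $C(h,0)=\mathit{acc}$. ∎

### 5.4 Other Boundedness Notions

Of the three restrictions studied in [4], only context-boundedness tolerates comparisons.

**Proposition 13.** *On runs without returns, LTL model-checking is undecidable with equality of two stack contents. It is also undecidable with three stacks and tests for equal height. Both statements therefore hold for $1$-phase-bounded runs and for order-bounded runs.*

*Proof.* Take an instance $(u_i,v_i)_i$ of Post's correspondence problem. The system repeatedly chooses $i$ and pushes $u_i$ on stack $1$ and $v_i$ on stack $2$. It accepts if the stacks are equal after at least one round.

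For heights, represent two counters by $|w_1|-|w_3|$ and $|w_2|-|w_3|$. To increment a counter, push on its stack. To decrement it, push on the other two stacks. Zero tests are tests for equal height.

Neither system has a return transition, so all their runs are $1$-phase-bounded and order-bounded. ∎

## 6 Conclusion

Context-bounded model-checking remains decidable when the stacks are compared by synchronous relations and linear inequalities, provided each stack has one view. For every fixed MSO-definable temporal logic extending LTL, the problem is ExpSpace-complete. With a unary bound and a fixed finite set of synchronous relations, it is ExpTime-complete when the relations are recognizable and ExpSpace-complete otherwise.

We have not treated weights with negative values, relations such as the subword order that are not synchronous on views, or branching-time specifications. These are natural next cases.
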